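# Following a Leader by Switching among Movement Primitives: The Least Tracking Error of Limit-Cycle Walkers

Claude

*Autonomous unpublished manuscript*

**Abstract—** A walking robot can be led by hand if it switches among straight and turning gaits in response to the interaction force. Safety guarantees for such switching assume that the force is small, yet the force grows with the tracking error, which depends on the switching. We ask for the least worst-case error $E$ when the leader's path is unknown and its speed is at most $1-\varepsilon$ times the robot's. We consider mirror-symmetric libraries of three primitives with contracting internal dynamics, in which turning is slower than straight walking. The coupling is soft, so that the force informs the robot without deflecting it. As $\varepsilon\to0$, we determine $1/E$ up to a factor $1+o(1)$ and a superpolynomially small additive term. A dead-band rule on the delayed direction of the force attains this value. Three regimes follow. Without transients, a turning angle that is a rational multiple of $\pi$ gives $E=\infty$ for small $\varepsilon$. Any other angle gives $\limsup\varepsilon^{3/2}E\ge\pi\sqrt{2/5}$, with equality exactly for noble angles. With transients that satisfy an observability condition and a Diophantine condition, $E$ has exact order $2^{\log^*(1/\varepsilon)}/\varepsilon$, where $\log^*$ is the iterated logarithm.

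## I. Introduction

A robot that carries an object with a partner must keep its balance and must keep up. Veer and Poulakakis [1] address the first requirement for a biped with three gaits: walk straight, turn left by $30^\circ$, and turn right by $30^\circ$. They prove that switching is safe under an average dwell-time constraint, provided that the external force stays below a threshold. In their example, the force comes from a spring and a damper between the robot and the leader. It is therefore small only while the robot stays close to the leader, and this second requirement is examined by simulation. It is natural to ask whether any supervisor can guarantee it, and with what error.

The theory of switched systems with multiple equilibria [2] and the converse theory of average dwell time [3] do not settle this question. They need stable subsystems, whereas a gait leaves heading and position neutrally stable.

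The closest results come from differential games. Keeping an agile target in range with a turn-limited vehicle is the surveillance-evasion game of Dobbie [4] and of Lewin and Breakwell [5], a relative of Isaacs' homicidal chauffeur [6]. Later variants treat differential-drive followers [7] and agile followers [8]. In these games the follower steers continuously. Once it aims at a distant, slower leader, it can hold its aim, and the distance does not grow. A walker with finitely many gaits cannot do this. The arithmetic of its reachable set is familiar from quantized control [9] and maneuver automata [10], but those works do not involve an adversary. To our knowledge, the value of the game for such a walker has not been studied.

Under the assumptions of Section III-A, we determine this value asymptotically for leaders almost as fast as the robot (Theorem 1). We then show that a supervisor for the unforced model also bounds the force in the coupled system when the spring is soft enough (Corollary 1). Finally, we evaluate the formula. Without transients it is governed by the continued fraction of the turning angle and obeys an analogue of Hurwitz's theorem (Theorem 2). Suitably nondegenerate transients reduce the error to nearly $1/\varepsilon$, but an unbounded iterated-logarithm factor remains (Theorem 3).

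## II. Overview: The Following Problem

Let the robot walk straight at unit speed, and let the leader's speed be at most
$$v=1-\varepsilon=\cos\gamma .$$
If the leader moves at the angle $\gamma$ to the robot's heading, a straight stride gains nothing along the leader's direction. These are the semipermeable directions of [6]. To gain ground, the robot must change its heading by an angle $\delta\in(0,2\gamma)$.

When $\gamma$ is small, no single stride does this. The robot needs a sequence of strides whose turns almost cancel, and it loses some ground $\ell$ while executing them. At distance $R$, the new heading recovers about $R\,[\cos(\gamma-\delta)-\cos\gamma]$. The best sequence breaks even at a certain distance. Section III shows that this distance is asymptotically the value of the game, and Section IV computes it.

## III. Following under Switching

We identify the ground plane with $\mathbb C$, with inner product $\langle\cdot,\cdot\rangle$. The distance from an angle $\theta$ to $2\pi\mathbb Z$ is $\|\theta\|$. Positive constants $C,c$ may change from line to line. They depend only on the library and on the number $M$ introduced below.

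### A. Library of Motion Primitives

The primitives are $p=1$ (left), $p=0$ (straight) and $p=-1$ (right). As in [1], the dynamics are equivariant under planar motions and have a reduced state $z$. With heading $\theta$, position $y$ and time $t$, an unforced stride is
$$z^+=\rho_p(z),\quad \theta^+=\theta+\hat a_p(z),\quad y^+=y+e^{i\theta}\hat b_p(z),\quad t^+=t+\tau_p(z).\tag{1}$$
We assume the following.

**(A1)** There is a compact set $Z\subset\mathbb R^n$, of diameter at most $1$ in some norm, which each $\rho_p$ maps into its interior with Lipschitz constant $\lambda\in(0,1)$. The functions $\hat a_p,\hat b_p,\tau_p$ are Lipschitz on $Z$, and $0<\tau_{\min}\le\tau_p\le1$.

**(A2)** The fixed point $z^*$ of $\rho_0$ satisfies $\hat a_0(z^*)=0$ and $\hat b_0(z^*)=\tau_0(z^*)$.

**(A3)** There is an isometric involution $\iota$ of $Z$ with $\rho_{-p}\circ\iota=\iota\circ\rho_p$, $\hat a_{-p}\circ\iota=-\hat a_p$, $\hat b_{-p}\circ\iota=\overline{\hat b_p}$ and $\tau_{-p}\circ\iota=\tau_p$.

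By (A1), arbitrary switching is safe in the unforced system, as it is in the example of [1].

We next remove the transients of straight walking, in the manner of asymptotic phase [11]. With $z^j=\rho_0^j(z)$, put
$$A(z)=\sum_{j\ge0}\hat a_0(z^j),\qquad B(z)=e^{iA(z)}\sum_{j\ge0}\big[e^{-iA(z^j)}\hat b_0(z^j)-\tau_0(z^j)\big].$$
Each summand is a Lipschitz function of $z^j$ that vanishes at $z^*$, so $A$ and $B$ are Lipschitz. In the coordinates $\Theta=\theta+A(z)$ and $Y=y+e^{i\theta}B(z)$, a stride becomes
$$\Theta^+=\Theta+a_p(z),\qquad Y^+=Y+e^{i\Theta}b_p(z),\qquad a_0\equiv0,\quad b_0\equiv\tau_0 .\tag{2}$$
The functions $a_p,b_p$ are Lipschitz and inherit the symmetry (A3). From now on, heading and position mean $\Theta$ and $Y$. Let $J$ be the Lipschitz constant of $a_{\pm1}$. The last assumption says that turning is slower than straight walking.

**(A4)** There is $c_0>0$ with $|b_{\pm1}|\le\tau_{\pm1}-c_0$ on $Z$.

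### B. The Game and Its Maneuvers

The leader follows any $v$-Lipschitz path $p_{\rm L}(t)$. At the start $t_k$ of stride $k$, let $x_k=p_{\rm L}(t_k)-Y_k$ and $\xi_k=e^{-i\Theta_k}x_k$. Write $a_k,b_k,\tau_k$ for the values of $a_p,b_p,\tau_p$ in that stride. Then
$$\xi_{k+1}=e^{-ia_k}(\xi_k+u_k-b_k),\qquad |u_k|\le v\tau_k,\tag{3}$$
where the leader chooses $u_k$. The game starts from $z_0=z^*$ and $\xi_0=0$.

We use the impedance model of [1] with scalar gains,
$$F=K(p_{\rm L}-p_{\rm E})+Kt_{\rm d}(\dot p_{\rm L}-\dot p_{\rm E}).$$
Here $p_{\rm E}$ is the point of application and $t_{\rm d}\ge0$ is fixed. We assume that $p_{\rm E}-Y_k$ and $\dot p_{\rm E}$ are uniformly bounded over strides that start in $Z$, as long as the force is small. The integral of $F$ over the previous stride is then a positive multiple of $x_k+O(1)$. Its direction relative to the heading is
$$\Phi_k=\arg(\xi_k+\nu_k)\in(-\pi,\pi],\qquad|\nu_k|\le M,\tag{4}$$
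where $M\ge2$ does not depend on $K$, and $\arg0:=0$. We let the errors $\nu_k$ be adversarial.

A *supervisor* chooses the primitive for stride $k$ from $\Phi_0,\dots,\Phi_k$. The *least tracking error* is
$$E=\inf_{\text{supervisors}}\ \sup_{u,\,\nu}\ \sup_k|\xi_k|\ \in(0,\infty].$$

A *maneuver* is a finite word $w$ of primitives that contains $N(w)\ge1$ turning strides. Its length is $|w|$, and its mirror image $\bar w$ is obtained by exchanging $1$ and $-1$. Executing $w$ from $z^*$, we define its *net turn* and its *lag* by
$$\delta(w)=\|\Theta_{|w|}-\Theta_0\|,\qquad \ell(w)=\sum_{k<|w|}\Big(\tau_k-\operatorname{Re}\big(e^{i(\Theta_k-\Theta_{|w|})}b_k\big)\Big).$$
All terms of the sum are nonnegative, and $\ell(w)\ge c_0N(w)$ by (A4). Finally, let
$$g(\delta)=\max\{\cos(\gamma-\delta)-\cos\gamma,\,0\},\qquad H=\sup_w\frac{g(\delta(w))}{\ell(w)}.\tag{5}$$
On $[0,\pi]$, the function $g$ is $1$-Lipschitz and is positive exactly on $(0,2\gamma)$. There it equals $2\sin\frac\delta2\sin(\gamma-\frac\delta2)$, which is at most $\min\{\varepsilon,\gamma\delta\}$.

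### C. The Least Tracking Error

**Definition 1.** Let $w$ be a maneuver with $\delta=\delta(w)>0$, mirrored if necessary so that it changes the heading by $+\delta$ modulo $2\pi$. The *dead-band supervisor* built on $w$ executes $w$ if $\Phi_k\ge\delta$, executes $\bar w$ if $\Phi_k\le-\delta$, and takes one straight stride otherwise. It decides again when that action ends.

**Theorem 1.** *Assume (A1)–(A4). For all sufficiently small $\gamma$,*
$$\Big|\frac1E-H\Big|\le C\Big(\sqrt\gamma\,H+J\lambda^{1/\sqrt\gamma}\Big).\tag{6}$$
*The upper bound on $E$ is achieved by a dead-band supervisor. The lower bound holds even for supervisors that know the leader's entire past exactly.*

The proofs are given in the Appendix.

*Remark 1.* Since $H\le\varepsilon/c_0$, every such library has $E\ge c/\varepsilon$ for small $\varepsilon$. If $J=0$, or if $H$ is at least a fixed power of $\gamma$, then $E=(1+O(\sqrt\gamma))/H$. In these cases, measuring the distance and removing the delay cannot improve the leading constant.

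### D. The Case of Force Coupling

We now let the force act on the gait. Assume that, for small forces, each equation in (1) holds up to an error of at most $C\sup|F|$, with the supremum taken over the stride. This is the Lipschitz dependence assumed in [1].

**Corollary 1.** *Assume (A1)–(A4). Suppose that a supervisor keeps $|\xi_k|\le R$ in the game (3)–(4) at a speed $v'>v$. Then there is $K_0>0$ such that, for $0<K<K_0$ and every leader of speed at most $v$, the coupled system satisfies*
$$z_k\in Z,\qquad|\xi_k|\le R,\qquad|F|\le K(R+C)$$
*at all times.*

The set $Z$ contains every fixed point and lies in every basin of attraction. The coupled system is therefore safe in the sense of [1], and the smallness of the force is now a conclusion.

## IV. Application to Limit-Cycle Walkers

### A. Strides without Transients

Call a library *rigid* if $\tau_p\equiv1$, $a_{\pm1}\equiv\pm\alpha$ with $0<\alpha<\pi$, and $b_{\pm1}$ are constant. Call $\alpha$ *noble* if the partial quotients of $\alpha/2\pi$ are eventually all equal to $1$.

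**Theorem 2.** *Let a rigid library satisfy (A1)–(A4).*

*(i) Suppose that $\alpha/2\pi$ is rational with reduced denominator $m$. Then $E=\infty$ for $v>\max\{|b_1|,\cos(\pi/m)\}$. If $m\ge5$, then $E<\infty$ for $v<\cos(\pi/m)$.*

*(ii) If $\alpha/2\pi$ is irrational, then $E=(1+O(\sqrt\gamma))\Lambda$ as $\gamma\to0$, where*
$$\Lambda=\min_{q\ge1,\ \|q\alpha\|<2\gamma}\ \frac{2q}{\|q\alpha\|\,(2\gamma-\|q\alpha\|)}.$$
*If the partial quotients of $\alpha/2\pi$ are bounded, then $E\asymp\varepsilon^{-3/2}$.*

*(iii) If $\alpha$ is noble, then $\limsup_{\varepsilon\to0}\varepsilon^{3/2}E=\pi\sqrt{2/5}\approx1.987$. For every other $\alpha$, this limit superior is at least $5\sqrt2\,\pi/11\approx2.019$.*

For example, suppose that the turning strides are unit-speed circular arcs of $30^\circ$. The robot can follow all leaders up to $96.5\%$ of its speed. It cannot follow all leaders at $98.9\%$ of its speed. The nearby noble angle $360^\circ/(11+\frac{\sqrt5-1}2)\approx30.986^\circ$ removes this barrier and is optimal in the sense of (iii).

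*Remark 2.* In (ii), the optimal maneuver is a run of $q$ equal turns, padded with straight strides. Both runs become long as $\gamma\to0$. Hence (ii) and (iii) remain true under any fixed dwell-time constraint.

### B. Strides with Transients

Transients make small turns cheaper. A maneuver followed by a pause and by its mirror image would return to the initial heading, except for the part of the transient that survives the pause. We need two conditions.

**(T)** We have $\rho_1(z^*)\ne z^*$, and there are $c_1>0$ and $m\ge0$ such that, for all $z\in Z$,
$$|\rho_0(z)-z^*|\ge c_1|z-z^*|,\qquad\max_{0\le j\le m}|a_1(\rho_0^jz)-a_1(z^*)|\ge c_1|z-z^*|.$$

**(D)** Every maneuver satisfies $\delta(w)\ge\exp(-C|w|^2)$.

For affine $\rho_0$ and $a_1$, the inequalities in (T) amount to invertibility and observability. Condition (D) excludes exact or extremely accurate cancellations. Let $\log^*x$ be the number of times that $\ln$ must be applied to $x$ to obtain a value at most $1$.

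**Theorem 3.** *Assume (A1)–(A4), and let $\varepsilon$ be sufficiently small. Under (T),*
$$E\le C\,2^{\log^*(1/\varepsilon)}/\varepsilon .$$
*Under (D),*
$$E\ge c\,2^{\log^*(1/\varepsilon)}/\varepsilon .$$

The iterated logarithm has a simple origin. A net turn of size $\gamma$ needs a pause of about $\ln(1/\gamma)$ strides. The pause is cheap only if the robot is already nearly aligned, so the maneuvers on both sides of it must themselves be small turns. Each level of this recursion doubles the lag. The resulting words follow the Thue–Morse pattern, as do concatenated error-cancelling pulse sequences [12].

### C. A First-Order Walker

Both conditions hold in the simplest model with a transient. For $0<b<1$ and $0<\alpha<\pi$, take $\tau_p\equiv1$ and
$$\rho_p(z)=\lambda z+p,\qquad a_{\pm1}(z)=\pm\alpha+\beta z,\qquad b_{\pm1}=b\,e^{\pm i\alpha/2}.\tag{7}$$
Let $Z=\{|z|\le2/(1-\lambda)\}$, with the norm rescaled, and let $\iota(z)=-z$. Then (A1)–(A4) hold, and (T) holds whenever $\beta\neq0$.

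**Proposition 1.** *For every $\alpha$, the library (7) satisfies (D) for almost every $(\lambda,\beta)\in(0,1)\times\mathbb R$. It also satisfies (D) for $\alpha=30^\circ$, $\beta=1^\circ$, $\lambda=1/2$. In these cases $E\asymp2^{\log^*(1/\varepsilon)}/\varepsilon$.*

Thus a small transient can turn the unbounded error of the rigid $30^\circ$ walker into one that is asymptotically smaller than that of every noble rigid walker.

## V. Conclusion

For mirror-symmetric contracting libraries in which turning is slower than straight walking, the least tracking error near top speed is set by one maneuver, and a dead-band rule attains it. Its growth depends on the arithmetic of the turning angle and on the transients. The lower bounds concern the model in which the force does not deflect the gait, while Corollary 1 carries the upper bounds over to soft coupling. We have not verified (A1)–(A4) for the nine-degree-of-freedom biped of [1]. In particular, exact mirror symmetry idealizes a stride that starts on a given leg.

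## Appendix

We use the following consequence of (A1) throughout. Execute one word from two states at distance $e$, with the same initial heading. Then
$$\text{all headings differ by at most }\tfrac{Je}{1-\lambda},\quad\text{and }b_k,\tau_k\text{ differ by at most }C\lambda^ke.\tag{8}$$
We first establish two lemmas.

**Lemma 1.** *There are constants $C_0,C_1$ with the following property. Let $\gamma\le\pi/4$. Let $w$ be a maneuver of length $T$ that ends with $m$ straight strides and has $0<\delta(w)<2\gamma$. Put*
$$R=\frac{\ell(w)+C_0\gamma(T+M)}{v\,g(\delta(w))}.$$
*If $C_1\lambda^m(1+JT+JR)\le\gamma T$, then the dead-band supervisor built on $w$ keeps $|\xi_k|\le R$ for all $k$.*

*Proof.* Write $\delta,\ell,g$ for $\delta(w),\ell(w),g(\delta(w))$. We argue by induction over the decision times, so we may assume that all earlier actions began with $|\xi|\le R$. By symmetry it suffices to discuss $w$ rather than $\bar w$.

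Each execution of $w$ begins within $\lambda^m$ of $z^*$. By (3) and (8), it takes $\xi$ to $\xi'=e^{-i\delta}\xi+f$, where
$$|f|\le2T+\eta,\qquad\operatorname{Re}f\le\ell+\eta,\qquad\eta:=C_1\lambda^m(1+JT+JR)\le\gamma T .$$
In particular $|f|\le3T$.

Let $Q=T+M$ and $\mathcal S=\{\xi:|\arg\xi|\le\delta\}$. Call a decision time *far* if $|\xi|\ge20Q/\delta$, and *aligned* if $\operatorname{dist}(\xi,\mathcal S)\le2M$. Moving a far point by at most $3Q$ changes its argument by at most $\arcsin(3\delta/20)\le\delta/4$.

*Step 1: Alignment.* A straight decision has $\xi+\nu\in\mathcal S$ and moves $\xi$ by at most $2$. The next decision time is therefore aligned.

At a far decision with $\Phi\ge\delta$, the point $\xi$ has an argument $\psi\in[3\delta/4,\pi+\delta/4]$. Then $\xi'$ has an argument in $[\psi-5\delta/4,\psi-3\delta/4]$. Since $\psi\le|\arg\xi|+\delta/2$, we get
$$|\arg\xi'|\le\max\{\delta/2,\ |\arg\xi|-\delta/4\}.$$
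Hence at most $4\pi/\delta+1$ consecutive far decisions lead to an aligned time. At a far aligned time, $|\arg\xi|\le5\delta/4$, so the next decision time is aligned too.

*Step 2: A potential.* Let
$$U(\xi)=\max_\pm\operatorname{Re}(e^{\pm i\gamma}\xi)=v\operatorname{Re}\xi+\sin\gamma\,|\operatorname{Im}\xi| .$$
This function is subadditive and $1$-Lipschitz. It satisfies $U(\xi)\ge v|\xi|$ on $\mathcal S$, because $\delta<2\gamma$. A straight stride does not increase it, because $U(u-\tau)\le|u|-v\tau\le0$.

Consider a far aligned decision with $\Phi\ge\delta$. Then $\arg\xi\in[3\delta/4,5\delta/4]$ and $\Phi\le3\delta/2$. Write $\xi=e^{i\delta}(s+it)$. Alignment gives $t\le2M$, and $\Phi\in[\delta,3\delta/2]$ gives $t\ge-M$. Therefore
$$U(\xi)\ge s\cos(\gamma-\delta)-2M\gamma,\qquad U(e^{-i\delta}\xi)\le vs+2M\gamma,\qquad U(f)\le\ell+4\gamma T .$$
With $r=v/\cos(\gamma-\delta)$, these give $U(\xi')\le rU(\xi)+\ell+4\gamma Q$. Since $1-r\ge g$,
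$$U(\xi')\le\max\{U(\xi),\ (\ell+4\gamma Q)/g\}.\tag{9}$$

*Step 3: The bound.* Fix a decision time, and go back to the last one that was not far. It exists because $\xi_0=0$. From then until the next aligned time, Step 1 allows at most $4\pi/\delta+2$ actions. Each changes $|\xi|$ by at most $2T$. During this period, $|\xi|$ is at most an absolute constant times $Q/\delta\le\gamma Q/g$.

All subsequent decision times up to the fixed one are aligned. At these times (9) bounds $U$, and $|\xi|\le(U(\xi)+2M)/v+2M$. During an action, $|\xi|$ grows by at most $2T$. Since $Q\le\gamma Q/g$, the claim follows with an absolute constant $C_0$. ∎

From now on let $L=\lceil\gamma^{-1/2}\rceil$. To *trim* a word is to delete, from each maximal straight run, all strides after the $L$-th.

**Lemma 2.** *Let $\gamma$ be small. Execute a maneuver with $N$ turning strides from a state within $\lambda^L$ of $z^*$, and let $\delta$ be the resulting net turn. Assume $JN\lambda^L\le\gamma$. Let $n$ be a unit vector within angle $\gamma$ of the final heading, let $\tilde v\in[v,1]$, and put $c_k=\tilde v\tau_k-\langle e^{i\Theta_k}b_k,n\rangle$. Then the trimmed word $w'$ satisfies*
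$$|w'|\le3LN,\qquad|\delta(w')-\delta|\le JN\lambda^L,\qquad\Big|\ell(w')-\sum_{k\ \rm kept}c_k\Big|\le C\sqrt\gamma\,N .$$

*Proof.* The first bound holds because there are at most $N+1$ straight runs.

Compare the given execution with that of $w'$ from $z^*$. Corresponding strides start from states at most $\lambda^L$ apart. Indeed, this holds initially and is preserved by contraction. After a shortened run, both states lie in $\rho_0^L(Z)$, whose diameter is at most $\lambda^L$.

The turns of corresponding strides therefore differ by at most $JN\lambda^L\le\gamma$ in total. Each kept $c_k$ differs from the corresponding term of $\ell(w')$ by at most $C(\lambda^L+\gamma+\varepsilon)\le C\gamma$. Summing over at most $3LN$ strides gives the last bound. ∎

### Proof of Theorem 1

*The leader's strategy.* The leader moves with velocity $vn$, initially with $n=e^{i(\Theta_0+\gamma)}$. Call a heading $\Theta$ *threatening* if $\langle e^{i\Theta},n\rangle>v$.

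A *block* ends as soon as the robot has taken $L$ consecutive straight strides with a threatening heading $\Theta$. The leader then replaces $n$ by whichever of $n_\pm=e^{i(\Theta\pm\gamma)}$ maximizes $\langle x,n_\pm\rangle$, and a new block starts. Every block thus starts within $\lambda^L$ of $z^*$, with a heading that is not threatening.

Consider a completed block with $N$ turning strides and net turn $\delta$. We have $N\ge1$ and $0<\delta<2\gamma$. During the block, $\langle x,n\rangle$ increases by $G=\sum c_k$, where $c_k$ is as in Lemma 2 with $\tilde v=v$. The terms satisfy:

- $c_k\ge c_0-\varepsilon$ for a turning stride;
- $c_k\ge0$ for a straight stride that is not threatening;
- $c_k\ge-\varepsilon$ for a threatening straight stride.

Each threatening run follows a turning stride and has at most $L$ strides. For small $\gamma$, this gives
$$G\ge(c_0-\varepsilon-L\varepsilon)N\ge c_0N/2.\tag{10}$$

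We claim that, for a suitable $C$,
$$g(\delta)\le H_+G,\qquad H_+:=(1+C\sqrt\gamma)H+CJ\lambda^L.\tag{11}$$
If $JN\lambda^L>\gamma$, this follows from $g\le\gamma$ and (10). Otherwise Lemma 2 applies. Trimming deletes only strides with $c_k\ge0$, so $\ell(w')\le G+C\sqrt\gamma N$. Also $g(\delta)\le H\ell(w')+JN\lambda^L$. Together with (10), these give (11).

At the end of the block, $n$ makes the angle $|\gamma-\delta|<\gamma$ with the heading. It is therefore a positive combination of $n_+$ and $n_-$. Taking the inner product with the heading shows that the coefficients sum to $\cos(\gamma-\delta)/v=1+g(\delta)/v$.

Let $V_j$ be the value of $\langle x,n\rangle$ at the start of block $j$, so that $V_0=0$. Put $W=v/H_+$. If a block is completed, then $H_+>0$ by (11), and
$$V_{j+1}\ge\frac{V_j+G}{1+g(\delta)/v}\ge\frac{V_j+G}{1+G/W}\ge0,\qquad\text{so}\qquad W-V_{j+1}\le\frac{W-V_j}{1+G/W}.$$
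Since $G\ge c_0/2$, infinitely many blocks give $\limsup|x_k|\ge W$.

Suppose instead that some block never ends. If it has infinitely many turning strides, then $\langle x,n\rangle\to\infty$, by the estimate (10) applied to its initial segments. Otherwise the robot eventually walks straight at unit speed, and $|x_k|\to\infty$ because $v<1$.

In all cases $1/E\le H_+/v$. This strategy uses only the robot's past, and it works against every switching signal.

*The supervisor's strategy.* We may assume $H>(4/c_0)J\lambda^L$, since otherwise the required lower bound on $1/E$ is trivial. Choose $w$ with
$$g(\delta(w))\ge(1-\sqrt\gamma)H\ell(w),$$
and let $N=N(w)$. Then $N\le2g(\delta(w))/(c_0H)$. With $\chi=2J\lambda^L/(c_0H)<1/2$, it follows that
$$JN\lambda^L\le\chi\,g(\delta(w))\le\gamma .$$

Apply Lemma 2 with $\tilde v=1$ and with $n$ along the final heading. All $c_k$ are nonnegative, so
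$$\ell(w')\le(1+C\sqrt\gamma)\ell(w),\qquad g(\delta(w'))\ge(1-\chi)\,g(\delta(w)).$$

Append $m=2L$ straight strides to $w'$. This changes neither its lag nor its net turn, and the new length is $T\le5LN$. The number $R$ of Lemma 1 then satisfies
$$1/R\ge(1-C\sqrt\gamma)(1-\chi)H\ge(1-C\sqrt\gamma)H-(2/c_0)J\lambda^L .$$
In particular $R\le4/H$, so $JR\le c_0\lambda^{-L}$. Hence
$$C_1\lambda^{2L}(1+JT+JR)\le C\lambda^LT\le\gamma T$$
for small $\gamma$. Lemma 1 gives $E\le R$, which completes (6). ∎

### Proof of Corollary 1

Let $\bar z_k$ be the unforced state driven by the same primitives. Suppose that the conclusions hold up to time $t_k$.

During stride $k$ we have $|F|\le K(R+C)$. By contraction, $|z_j-\bar z_j|\le CK(R+1)$ for $j\le k+1$. For small $K$ this gives $z_{k+1}\in Z$, because the sets $\rho_p(Z)$ are compact subsets of the interior of $Z$.

The actual $\xi_{k+1}$ obeys (3) with the coefficients evaluated at $\bar z_k$, up to an error of at most $CK(R+1)^2$. For small $K$ this error is below $(v'-v)\tau_{\min}$, so it can be absorbed into $u_k$. The sequence $\xi_0,\dots,\xi_{k+1}$ is therefore a play of the unforced game at speed $v'$. Hence $|\xi_{k+1}|\le R$, which closes the induction. ∎

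### Proof of Theorem 2

*(i)* All headings lie in $\Theta_0+(2\pi/m)\mathbb Z$. A leader who moves in the direction $\Theta_0+\pi/m$ gains at least $v-\max\{|b_1|,\cos(\pi/m)\}$ per stride in that direction. This proves the first statement.

For the second, $E$ is nondecreasing in $v$, so we may assume $\pi/m<\gamma\le\pi/4$. Some run of equal turns has net turn $2\pi/m<2\gamma$. Append enough straight strides and apply Lemma 1.

*(ii)* Here $J=0$, so $E=(1+O(\sqrt\gamma))/H$.

Consider a maneuver with $0<\delta(w)<2\gamma$. By symmetry, assume that it has $q\ge1$ more left than right strides. Then $\delta(w)=\|q\alpha\|$. For each $0\le j<q$, some left stride starts with heading $\Theta_0+j\alpha$. Dropping all other terms of the lag gives
$$\ell(w)\ge q-\operatorname{Re}\Big(e^{-iq\alpha}b_1\sum_{j<q}e^{ij\alpha}\Big),$$
with equality for $q$ consecutive left strides.

The sum has modulus $|\sin(q\alpha/2)|/\sin(\alpha/2)=O(\gamma)$. Also $g(\delta)=(1+O(\gamma^2))\,\delta(2\gamma-\delta)/2$. Therefore $1/H=(1+O(\gamma))\Lambda$.

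We now use standard facts on continued fractions [13]. Let $q_k$ be the convergent denominators of $\alpha/2\pi$, and let $\delta_k=\|q_k\alpha\|$. For large $k$, put
$$r=\delta_{k-1}/\delta_k>1,\qquad s=q_{k-1}/q_k\in(0,1).$$
Then $q_k\delta_k=2\pi/(r+s)$, and the integer part of $r$ is the $(k+1)$-st partial quotient. The vectors $(q_k,\pm\delta_k)$ and $(q_{k-1},\mp\delta_{k-1})$ form a basis of the lattice $\{(q,q\alpha-2\pi j):q,j\in\mathbb Z\}$.

If the partial quotients are bounded, then $q\|q\alpha\|\ge c$ for all $q\ge1$, so $\Lambda\ge c\gamma^{-3}$. Moreover, some $\delta_k$ lies in $[c\gamma,\gamma]$, so $\Lambda\le C\gamma^{-3}$. Since $\gamma^2\sim2\varepsilon$, this proves (ii).

*(iii)* The rational case follows from (i). For irrational $\alpha/2\pi$, we show that $\limsup\gamma^3\Lambda$ equals $4\pi/\sqrt5$ when $\alpha$ is noble, and is at least $20\pi/11$ otherwise.

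Let $\varphi=(1+\sqrt5)/2$. For noble $\alpha$, we have $r\to\varphi$ and $s\to1/\varphi$. Given $\gamma$, choose $k$ with $\delta_k\ge\gamma>\delta_{k+1}$. Then $t=\delta_k/\gamma$ lies in $[1,\varphi+o(1)]$. On $[1,\varphi]$,
$$t^2(2-t)-1=-(t-1)(t^2-t-1)\ge0 .$$
Hence
$$\gamma^3\Lambda\le\frac{2q_k\delta_k}{t^2(2-t)}\le\frac{4\pi}{\sqrt5}+o(1).$$

For the lower bounds, fix a large $k$ and choose $\gamma$ by
$$2\gamma=y\,\delta_k,\qquad y=r+\frac{s(r-1)}{r-s}\in(r,r+1).$$
Extend $h(t)=t(2\gamma-t)$ periodically from $[0,2\gamma]$. It is a concave increasing function of the distance to $2\gamma\mathbb Z$, so it is even and subadditive. The choice of $y$ gives
$$h(\delta_k)/q_k=h(\delta_{k-1})/q_{k-1}.$$

Since $2\gamma<\delta_k+\delta_{k-1}$, any lattice point with $q>0$ and second coordinate smaller than $2\gamma$ in modulus is a nonnegative integer combination of the two basis vectors. Subadditivity gives $h(\|q\alpha\|)\le q\,h(\delta_k)/q_k$. Thus $q_k$ attains the minimum in $\Lambda$, and
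$$\gamma^3\Lambda=\frac{\pi y^3}{2(y-1)(r+s)}.\tag{12}$$

For noble $\alpha$, we have $y\to2$, and (12) tends to $4\pi/\sqrt5$. Otherwise $r\ge2$ for infinitely many $k$. For these $k$, we have $y\ge r+s/(2-s)$, so
$$r+s\le y+\frac{s(1-s)}{2-s}\le y+\frac15\le\frac{11}{10}\,y .$$
Since $y^2/(y-1)\ge4$, the value (12) is at least $20\pi/11$. ∎

### Proof of Theorem 3

The additive term in (6) is negligible here, and $\log^*(1/\gamma)=\log^*(1/\varepsilon)+O(1)$. It suffices to show that $H\ge c\,\varepsilon\,2^{-\log^*(1/\gamma)}$ under (T), and that $H\le C\varepsilon\,2^{-\log^*(1/\gamma)}$ under (D).

*Construction under (T).* Let $\Delta(s,z)$ be the signed total turn of a word $s$ executed from $z$. By symmetry, $\Delta(\bar s,z^*)=-\Delta(s,z^*)$.

Execute $s0^j\bar s$ from $z^*$, where $0^j$ denotes $j$ straight strides. Let $\zeta_j$ be the state at the start of $\bar s$, and let $e_j=|\zeta_j-z^*|\le\lambda^j$. By (8),
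$$\Delta(s0^j\bar s,z^*)=\Delta(\bar s,\zeta_j)-\Delta(\bar s,z^*),\qquad|\Delta(s0^j\bar s,z^*)|\le\tfrac{J}{1-\lambda}\,e_j.\tag{13}$$
With $\eta=|\Delta(s,z^*)|+e_j$, we also have
$$\ell(s0^j\bar s)\le2\ell(s)+C(|s|\eta+j\eta^2).\tag{14}$$
Indeed, each term belonging to $s$ or $\bar s$ differs by at most $C\eta$ from the corresponding term of $\ell(s)$. The heading during the pause is within $C\eta$ of the final heading, so each term of the pause is at most $C\eta^2$.

Fix a large $j_1$, and define
$$j_{i+1}=\lfloor\lambda^{-j_i}\rfloor\ge2j_i,\qquad s_0=(1),\qquad s_i=s_{i-1}0^{j_i}\bar s_{i-1}.$$
For $i\ge1$, we have $|s_i|\le2^{i+1}j_i$ and $|\Delta(s_i,z^*)|\le C\lambda^{j_i}$. By (14),
$$\ell(s_{i+1})\le2\ell(s_i)+C2^ij_i\lambda^{j_i}.$$
The series $\sum j_i\lambda^{j_i}$ converges, so $\ell(s_i)\le C2^i$.

Now take $s=s_i$ with $i\ge1$. We choose a final pause $j$, with constants independent of $i$.

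The word $s$ ends with $j_1$ straight strides and one turning stride. For large $j_1$ this gives $e_0\ge\frac12|\rho_1(z^*)-z^*|$. By (T) and (A1), $c_1e_j\le e_{j+1}\le\lambda e_j$. Let $j_*$ be the first index with $Je_{j_*}/(1-\lambda)\le\gamma$. For small $\gamma$, we have $e_{j_*}\ge c\gamma$ and $j_*\le C\ln(1/\gamma)$.

The word $\bar s$ starts with a right stride followed by $j_1$ straight strides. Hence the turn in (13) differs from $a_{-1}(\zeta_j)-a_{-1}(z^*)$ by at most $J\lambda^{j_1}e_j/(1-\lambda)$. For large $j_1$, this is at most $c_1e_j/2$. By symmetry, (T) also holds for $a_{-1}$. Therefore some $j\in[j_*,j_*+m]$ gives
$$c\gamma\le\delta(s0^j\bar s)\le\gamma,\qquad j\le P:=C\ln(1/\gamma).$$

Choose the least $i\ge1$ with $\lambda^{-j_i}\ge P$. For small $\gamma$, minimality gives $j_i\le P$. In (14) we have $\eta\le C(\lambda^{j_i}+\gamma)$, so $|s_i|\eta\le C2^i$ and $j\eta^2\le C$. The lag is thus at most $C2^i$.

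Finally, for large $j_1$ the numbers $y_i=\frac12j_i\ln(1/\lambda)$ satisfy $y_{i+1}\ge e^{y_i}$. Since $j_i\le P$, we get $i\le\log^*(1/\gamma)+C$. As $g\ge c\varepsilon$ on $[c\gamma,\gamma]$, the lower bound on $H$ follows.

*Obstruction under (D).* Consider maneuvers that begin and end with a turning stride, executed from $z^*$ with an arbitrary initial heading. Define the *cost* and the *misalignment* of such an execution as
$$\sum_k\big(\tau_k-\operatorname{Re}(e^{i\Theta_k}b_k)\big)\qquad\text{and}\qquad\mu=\|\Theta_0\|+\|\Theta_{|w|}\|.$$
The terms of the cost are nonnegative, and $\mu\ge\delta(w)$. For a large constant $C_2$, put
$$\ell_i=c_0(2+2^i)/4,\qquad F_0=1,\qquad F_i=\exp(C_2F_{i-1}^8).$$

*Claim: a cost of at most $\ell_i$ implies $\mu\ge1/F_i$.*

For $i=0$ this is vacuous, since $\ell_0<c_0$. Let $i\ge1$ and write $F=F_{i-1}\ge2^{i-1}$. The word has at most $2^i\le2F$ turning strides. If its longest straight run has length $j$, then $|w|\le2F(j+1)$. Fix a large constant $C_3$, chosen before $C_2$.

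If $j\le C_3F^3$, then $|w|\le CF^4$, and (D) gives the claim.

Otherwise write $w=w_10^jw_2$, and let $\phi$ be the heading during this run. The cost of the run gives $j\tau_{\min}(1-\cos\phi)\le2c_0F$. Hence $\|\phi\|\le1/(4F)$.

The word $w_2$ starts within $\lambda^j$ of $z^*$. Restart it from $z^*$ with heading $\phi$. By (8), its final heading changes by at most $C\lambda^j\le1/(4F)$. Its cost changes by at most $C|w|\lambda^j\le Cj^2\lambda^j\le c_0/4$.

One of $w_1,w_2$ therefore has cost at most $\ell_i/2+c_0/4=\ell_{i-1}$. Its misalignment is at most $\mu+1/(2F)$. By induction, $\mu\ge1/(2F)\ge1/F_i$. This proves the claim.

For a large $C_4$, the numbers $G_i=C_4F_i^9$ satisfy $G_i\le e^{G_{i-1}}$. Hence $\log^*F_i\le i+C$.

Now take any maneuver with $\delta(w)<2\gamma$. Removing its initial and final straight runs preserves its net turn and does not increase its lag. Choose the initial heading so that the final heading is $0$. The cost is then the lag, and $\mu=\delta(w)$.

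Let $i$ be the least index with $\ell(w)\le\ell_i$. Then $\ell(w)\ge c_02^i/8$. The claim gives $F_i>1/(2\gamma)$, so $i\ge\log^*(1/\gamma)-C$. Since $g\le\varepsilon$, the upper bound on $H$ follows. ∎

### Proof of Proposition 1

For the library (7), the signed turn of $w$ is $q\alpha+\beta P_w(\lambda)$, where
$$q=\sum_kw_k,\qquad P_w(\lambda)=\sum_{i<k,\ w_k\ne0}w_i\lambda^{k-i-1}.$$
If $N(w)=1$, the turn is $\pm\alpha$. Otherwise $P_w$ is an integer polynomial of degree $d<|w|$. Its leading coefficient is $\pm1$, and comes from the first and last turning strides.

Take $\alpha=30^\circ$, $\beta=1^\circ$ and $\lambda=1/2$. If $d\ge1$, then $2^dP_w(1/2)$ is odd, so $\delta(w)$ is at least $2^{-d}$ degrees. If $d=0$, the turn is $30q\pm1$ degrees. Thus (D) holds.

For the general statement, write $T=|w|$. If $|P_w(\lambda)|\le4^{-T^2}$, then $d\ge1$ and $\lambda$ is within $4^{-T}$ of a root of $P_w$. These values of $\lambda$ have measure at most $2T4^{-T}$, and there are at most $3^T$ words of length $T$. By the Borel–Cantelli lemma, almost every $\lambda$ satisfies $|P_w(\lambda)|>4^{-T^2}$ for all but finitely many $w$. We may also take $\lambda$ transcendental, so that no $P_w(\lambda)$ vanishes.

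Fix such a $\lambda$ and a bounded interval of values of $\beta$. For all but finitely many $w$, the set on which $\|q\alpha+\beta P_w(\lambda)\|\le4^{-T^2-T}$ has measure $O(4^{-T})$. Borel–Cantelli applies again. For almost every $\beta$, only finitely many words then violate $\delta(w)>4^{-T^2-T}$, and these have $\delta(w)>0$. This gives (D), and Theorem 3 gives the order of $E$. ∎
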